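# Weighted Synchronization over the Special Euclidean Group Is as Hard as Semidefinite Programming, Even When Its Relaxation Is Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SE-Sync algorithm of Rosen, Carlone, Bandeira and Leonard solves pose-graph SLAM through a semidefinite relaxation that is exact at moderate noise. In experiments it is about as fast as Newton-type local search. We show that a running-time guarantee valid throughout the regime of exactness would also be a guarantee for general semidefinite programming. For every fixed $d\ge2$, we encode a trace-normalized semidefinite feasibility problem with $m$ constraints, $\mathrm{nnz}$ nonzero coefficients and blocks of sizes $N_j$ as an $\mathrm{SE}(d)$ pose graph of degree three. The graph has $O(m+\mathrm{nnz}+\sum_jN_j^{\omega_0})$ poses, where $\omega_0$ is any number above the matrix multiplication exponent. Its relaxation is *exact*, with a unique solution and a strictly complementary certificate. If the program is feasible, every pose estimate within a prescribed polynomial factor of the optimal cost yields a solution of any prescribed accuracy $\eta$. Up to a small total variation distance, the measurements can then be taken to follow the standard Gaussian–Langevin model, with arbitrarily small noise. The construction requires measurement precisions that differ between edges by factors polynomial in the problem size and $1/\eta$. Consequently, a nearly-linear-time algorithm for exact instances, with polylogarithmic dependence on the precisions, would solve such semidefinite programs in nearly the time needed to read the input and multiply two matrices. Moreover, unless $\mathsf{PSPACE}=\mathsf{EXP}$, no deterministic algorithm of polylogarithmic depth solves all exact instances with polynomially bounded precisions.

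## 1 Introduction

A robot that depends on a map needs the map to be correct, and needs it promptly. The underlying estimation problem, synchronization over the special Euclidean group, asks for $n$ poses that best explain a set of noisy relative measurements. Its maximum-likelihood formulation is nonconvex, so fast local methods may return a wrong answer without warning.

Rosen, Carlone, Bandeira and Leonard [1] addressed both needs with SE-Sync. They proved that a semidefinite relaxation recovers the maximum-likelihood estimate when the noise is small enough. They also designed a solver that uses the low rank of the solution, the geometry of the constraints and the sparsity of the graph, and observed that it costs about as much as Gauss–Newton. The first finding is a theorem, while the second is empirical. This paper asks how far the second can be turned into a theorem: does exactness, together with all this structure, make the problem easier than a general semidefinite program (SDP)?

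**Related Work.** The relaxation originates in Lagrangian certificates for SLAM [2]. Sufficient conditions for exactness or for a benign landscape are known for angular synchronization [3], orthogonal synchronization on general graphs [4] and planar pose graphs [5]. Later solvers have improved on SE-Sync and widened its scope [6, 7]. Exact relaxations of certain quadratic programs admit accelerated first-order methods, at rates that depend on conditioning [8]. Linear systems in connection Laplacians, which arise when only rotations are estimated, can be solved in nearly linear time [9]. Worst-case NP-hardness says nothing about exact instances, because these are solvable in polynomial time. We know of no earlier computational lower bound for them.

The closest lower bounds concern other structured problems. Kyng and Zhang [10] showed that truss stiffness systems are as hard as general linear systems. Ding, Kyng and Zhang [11] showed that two-commodity flow is as hard as general linear programming. We follow their approach of giving size-preserving reductions. Our source problem is the more general one of semidefinite programming, and our target instances must also have exact relaxations and follow a prescribed noise model.

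We borrow three further ideas. Performing arithmetic with hinged rigid bodies goes back to Kempe; see [12]. The substitution $X=UU^{\mathsf T}$ is that of Burer and Monteiro [13]. The principle that a matrix variable with many columns favors exactness appears in quadratic matrix programming [14].

**Contribution.** We reduce trace-normalized semidefinite feasibility to $\mathrm{SE}(d)$ synchronization with edge-dependent precisions (Theorem 1). The number of poses is proportional to the cost of evaluating the constraints once at a factored matrix $UU^{\mathsf T}$. The resulting instances have four properties.

- Their graphs have degree at most three.
- Their relaxations have unique solutions of rank $d$, even if every solution of the original SDP has full rank.
- When the SDP is feasible, their measurements can be taken statistically close to samples from the noise model of [1].
- They remain hard if we ask only for a polynomial-factor approximation, with no certificate.

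We deduce conditional lower bounds on sequential time and on parallel depth (Corollaries 1 and 2). The precisions in our instances span a polynomial range, and we make no claim about pose graphs whose precisions are all comparable.

## 2 Problem formulation

Fix $d\ge2$. A *pose graph* is a connected graph on $n$ nodes with oriented edges $(i,j)$, each carrying precisions $\kappa_{ij},\tau_{ij}>0$. Given true poses $(\underline t_i,\underline R_i)\in\mathrm{SE}(d)$, the model of [1] draws independent measurements

$$
\tilde t_{ij}\sim\mathcal N\big(\underline R_i^{\mathsf T}(\underline t_j-\underline t_i),\ \tau_{ij}^{-1}I\big),\qquad
\tilde R_{ij}\sim\mathrm{Langevin}\big(\underline R_i^{\mathsf T}\underline R_j,\ \kappa_{ij}\big). \tag{1}
$$

Here $\mathrm{Langevin}(M,\kappa)$ has density proportional to $\exp(\kappa\operatorname{tr}(M^{\mathsf T}R))$ with respect to Haar measure on $\mathrm{SO}(d)$. For $r\ge d$, vectors $t_i\in\mathbb R^r$ and matrices $Y_i\in\mathbb R^{r\times d}$ with orthonormal columns, put

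$$
F(Y,t)=\sum_{(i,j)}\kappa_{ij}\|Y_j-Y_i\tilde R_{ij}\|^2+\tau_{ij}\|t_j-t_i-Y_i\tilde t_{ij}\|^2 .
$$

Unmarked norms are Euclidean or Frobenius norms.

**Problem 1 (Maximum-likelihood estimation).** Minimize $F(R,t)$ over $R_i\in\mathrm{SO}(d)$ and $t_i\in\mathbb R^d$. Call the optimal value $p^*$.

An estimate is *$\Gamma$-approximate* if $F(R,t)\le\Gamma(p^*+1)$. Under (1) the true poses have expected cost $O(1)$ per edge, so for polynomially large $\Gamma$ this is a weak requirement.

Write $Y=(Y_1\cdots Y_n)$. Eliminating translations gives $\min_tF(Y,t)=\operatorname{tr}(QY^{\mathsf T}Y)$, where $Q$ is the Schur complement of the quadratic form $F$, as in [1].

**Problem 2 (Semidefinite relaxation).** Minimize $\operatorname{tr}(QZ)$ over $dn\times dn$ matrices $Z\succeq0$ whose diagonal $d\times d$ blocks equal $I$.

An instance is *strictly exact* if two conditions hold:

- Problem 2 has a unique solution $Z$, and $Z=R^{\mathsf T}R$ with $R\in\mathrm{SO}(d)^n$.
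- There is a certificate $S\succeq0$ of rank $dn-d$ such that $SZ=0$ and $Q-S$ is block diagonal.

Now fix block sizes $N_1,N_2,\dots$, and let $\mathcal U$ be the space of real block-diagonal matrices with square blocks of these sizes. Its elements need not be symmetric.

**Problem 3 (Semidefinite feasibility).** The input consists of symmetric matrices $A_1,\dots,A_m\in\mathcal U$, numbers $b_1,\dots,b_m$ and an accuracy $\eta\in(0,1)$. All entries lie in $[-1,1]$, and $A_1=I$, $b_1=1$. The instance is *feasible* if some positive semidefinite $X\in\mathcal U$ satisfies $\langle A_k,X\rangle=b_k$ for all $k$. In that case, return a positive semidefinite $X\in\mathcal U$ with $|\langle A_k,X\rangle-b_k|\le\eta$ for all $k$.

A standard-form SDP with a known bound on the trace of an optimal solution reduces to logarithmically many such instances, by slack variables, rescaling and bisection. Linear programming is the case in which all $N_j=1$. Fix any $\omega_0$ greater than the matrix multiplication exponent, and define the *size* of an instance as

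$$
L=m+\sum_k\mathrm{nnz}(A_k)+\sum_jN_j^{\omega_0}.
$$

We count real arithmetic operations, and each Gaussian or Langevin draw, at unit cost. Implied constants may depend on $d$ and $\omega_0$.

**Theorem 1.** *Let an instance of Problem 3 of size $L$ be given, along with $\Gamma\ge1$ and $\sigma,\delta\in(0,1)$. In $O(L)$ operations one can construct a pose graph with $n=O(L)$ poses, maximum degree three, and precisions between $\sigma^{-2}$ and $(L\Gamma/\eta\sigma\delta)^{O(1)}$. Certain measurements on this graph, called admissible, have the following properties.*

1. *Admissible measurements give a strictly exact instance.*
2. *If Problem 3 is feasible and the measurements are admissible, every $\Gamma$-approximate estimate can be converted into a solution of Problem 3 in $O(L)$ operations.*
3. *There is a distribution $\mathcal P^\circ$, which can be sampled in $O(L)$ operations, whose samples are admissible with probability at least $1-\delta$. If Problem 3 is feasible, there are true poses in a ball of radius $O(1)$ for which the law (1) is within total variation distance $\delta$ of $\mathcal P^\circ$.*
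4. *One set of admissible measurements can be written down deterministically in $O(L)$ operations. The resulting instance is rational if the input is.*

The underlying graph does not depend on $\eta,\Gamma,\sigma,\delta$, so these parameters may be chosen as functions of $n$.

## 3 Forming the pose graph

We represent a number $x$ by a rotation through the small angle $\varepsilon x$. This moves the tip of a unit arm sideways by about $\varepsilon x$ and backwards by about $\varepsilon^2x^2/2$. Closing a loop of arms therefore imposes a linear equation at first order and a quadratic equation at second order. The precision of the loop determines which order is enforced.

### 3.1 From constraints to circuits

A *linear circuit* consists of input nodes and gates. A gate $g=\alpha g'+\beta g''$ forms a linear combination of two earlier nodes.

**Lemma 1.** *In $O(L)$ operations one can construct two linear circuits with $O(L)$ nodes, depth $O(\log L)$ and coefficients $O(1)$, as follows. The first takes the entries of $U\in\mathcal U$ as inputs; write $x_g(U)$ for the value at its node $g$. Each input $h$ of the second is associated with a node $g(h)$ of the first. The second has outputs $\mathrm{out}(k)$ for $k=1,\dots,m$, and its input–output matrix $(T_{kh})$ satisfies*

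$$
\sum_hT_{kh}\,x_{g(h)}(U)\,x_{g(h)}(U')=\operatorname{tr}(U^{\mathsf T}A_kU')\qquad(U,U'\in\mathcal U). \tag{2}
$$

*Proof.* Recursive use of a fixed bilinear algorithm with rational coefficients multiplies $N\times N$ matrices in size $O(N^{\omega_0})$ and depth $O(\log N)$ [15]. The computation consists of a linear circuit, one layer of products, and another linear circuit. Use it to compute each block of $UU^{\mathsf T}$, and write each product $ff'$ as $\frac14(f+f')^2-\frac14(f-f')^2$. Then form each $\langle A_k,UU^{\mathsf T}\rangle$ with a balanced tree of gates. This proves (2) for $U'=U$, and polarization gives the general case. ∎

The depth and coefficient bounds give a number $D=L^{O(1)}$ with the following *stability property*. Every value in either circuit is at most $D$ times the largest input in absolute value. Moreover, an assignment satisfying each gate equation to within $\zeta$ is within $D\zeta$, at every node, of the values computed from its inputs.

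### 3.2 Scales

The graph below has $n=O(L)$ nodes. Let $W$ be the smallest integer exceeding $L$, $3n$, $D$, $\Gamma$, $1/\eta$, $1/\sigma$, $1/\delta$ and a sufficiently large constant. For a large integer constant $c$, set

$$
H=W^c,\qquad B=H^c,\qquad K=B^c,\qquad\varepsilon=K^{-c}.
$$

We write $O_W(u)$ for a quantity of norm at most $W^Cu$, where $C$ **does not depend on $c$**. We define $O_H$, $O_B$ and $O_K$ in the same way. The constant $c$ is chosen last. Thus $O_W(1/H)$ is smaller than any fixed negative power of $W$ that we need. Likewise $O_H(1/B)$, $O_B(1/K)$ and $O_K(\varepsilon)$ are smaller than any needed negative power of $H$, $B$ and $K$, respectively.

Each edge has a rotational and a translational *strength*. A strength $\rho$ means a precision $(\rho/\varepsilon)^2$. **Every strength not specified below equals $1/B$.**

### 3.3 Loops, anchors and trees

Every pose is labelled by a *signal*. The signals are the nodes of the two circuits, a *ground* signal $0$, and a *mirror* signal $\bar h$ for each input $h$ of the second circuit. Every edge has nominal rotation $I$ and a nominal translation $t^\circ_{ij}$. Let $e_1,\dots,e_d$ be the standard basis.

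**Loops.** A loop is specified by three slots $(g_1,v_1),(g_2,v_2),(g_3,v_3)$, an offset $v_*$ and a strength $\rho$. It is a directed cycle on four new poses $i_0,i_1,i_2,i_3$, labelled $0,g_1,g_2,g_3$. The edge leaving $i_\nu$ has translational strength $\rho$ and nominal translation $v_\nu$, where $v_0=-v_1-v_2-v_3-v_*$. We call $(i_0,i_1)$ the *closing edge*. We create the following loops.

| Purpose | Slots | Offset | Strength |
|---|---|---|---|
| Gate $g=\alpha g'+\beta g''$, first circuit | $(g,e_1),(g',-\alpha e_1),(g'',-\beta e_1)$ | $0$ | $K$ |
| Gate $g=\alpha g'+\beta g''$, second circuit | $(g,e_2),(g',-\alpha e_2),(g'',-\beta e_2)$ | $0$ | $K$ |
| Square $h$ | $(g(h),e_1),(\bar h,e_1),(h,\varepsilon e_2)$ | $0$ | $H/\varepsilon$ |
| Output $k$ | $(\mathrm{out}(k),e_2),(0,0),(0,0)$ | $\varepsilon b_ke_1$ | $H$ |

For any $(Y,t)$, the four nominal translational residuals of a loop satisfy

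$$
\sum_{\nu=0}^3\big(t_{i_{\nu+1}}-t_{i_\nu}-Y_{i_\nu}v_\nu\big)=Y_{i_0}v_*-\sum_{\nu=1}^3(Y_{i_\nu}-Y_{i_0})v_\nu,\qquad i_4=i_0. \tag{3}
$$

**Anchors.** For each input $g$ of the first circuit, create two new poses labelled $0$ and $g$. Join the first to the second by an edge of rotational strength $1/H$.

**Trees.** For each signal, make the poses bearing that label the leaves of a binary tree. Its internal nodes are new poses with the same label, and its edges have rotational strength $K$.

In each loop, give $i_1,i_2,i_3,i_0$ the nominal positions $0$, $v_1$, $v_1+v_2$, $v_1+v_2+v_3$. All other poses have nominal position $0$. Denote these positions by $t_i^\circ$, and set $t^\circ_{ij}=t^\circ_j-t^\circ_i$ on anchor and tree edges.

The graph has $O(L)$ poses and degree at most three. It is connected, because every loop and every anchor contains a ground pose. Its precisions lie between $(B\varepsilon)^{-2}\ge\sigma^{-2}$ and $H^2\varepsilon^{-4}=W^{O(1)}$. Fix one ground pose $o$. For each signal $g$, fix a representative pose $i(g)$ with that label, taking $i(0)=o$.

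### 3.4 Admissible measurements

Let $G\in\mathcal U$ be the matrix whose entry at the input $g$ is

$$
G_g=\frac{(\tilde R_{ij})_{21}-(\tilde R_{ij})_{12}}{\varepsilon H},\qquad(i,j)\text{ the anchor of }g.
$$

The measurements are *admissible* if

$$
\sum_{(i,j)}\kappa_{ij}\|\tilde R_{ij}-I\|^2+\tau_{ij}\|\tilde t_{ij}-t^\circ_{ij}\|^2\le W^3, \tag{4}
$$

$$
\sigma_{\min}(G)\ge W^{-4}. \tag{5}
$$

Let $F^\circ$ be the objective formed from the nominal measurements. The triangle inequality and (4) give

$$
\big|\sqrt{F(Y,t)}-\sqrt{F^\circ(Y,t)}\big|\le W^{3/2}. \tag{6}
$$

At identity rotations and nominal positions, $F^\circ=H^2\sum_kb_k^2$. Hence admissible measurements always give $p^*\le H^2W^2$.

## 4 The reduction

This section states the three properties of the construction. Their proofs are in the appendices.

### 4.1 Rounding a pose estimate

Given an estimate $(R,t)$, define $V^1,\dots,V^d\in\mathcal U$ and $X\succeq0$ by

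$$
V^a_g=\frac{(R_o^{\mathsf T}R_{i(g)}-I)_{a1}}{\varepsilon},\qquad X=\sum_aV^a(V^a)^{\mathsf T}. \tag{7}
$$

Superscripts $a$ are indices throughout. Computing $X$ takes $O(L)$ operations.

**Proposition 1.** *If the measurements are admissible and $F(R,t)\le H^2W^2$, then for every $k$,*

$$
\langle A_k,X\rangle-b_k=O_W\big((1+\sqrt{F(R,t)})/H\big).
$$

### 4.2 Ensuring exactness

The loops determine only $UU^{\mathsf T}$, and the relaxation could average over its different square roots. The anchors prevent this by exerting a weak force proportional to $G$. At an optimum of the relaxation, this force is balanced by multipliers $\mu_k$ for the constraints. The balance reads $2HMV\approx G$, where $M=\sum_k\mu_kA_k$ and $V$ is a square matrix. Dual feasibility makes $M$ nearly positive semidefinite. Since $G$ is nonsingular, $M$ must be positive definite, and this excludes solutions of rank greater than $d$.

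**Proposition 2.** *Admissible measurements give a strictly exact instance, whether or not Problem 3 is feasible. The $(d+1)$-st smallest eigenvalue of its certificate is at least $1$.*

### 4.3 Simulating the noise

Let $\mathcal P^\circ$ draw independent measurements

$$
\tilde t_{ij}\sim\mathcal N(t^\circ_{ij},\tau_{ij}^{-1}I),\qquad\tilde R_{ij}\sim\mathrm{Langevin}(I,\kappa_{ij}).
$$

A solution of Problem 3 defines true poses whose relative transforms differ from the nominal ones by much less than the noise. We can therefore simulate their measurements without knowing the solution. The noise on the anchors supplies the nonsingular matrix $G$.

**Proposition 3.** *A sample from $\mathcal P^\circ$ is admissible with probability at least $1-\delta$. If Problem 3 is feasible, there are poses $(\underline R,\underline t)$ with $\|\underline t_i\|=O(1)$ and $F^\circ(\underline R,\underline t)\le1$ whose law (1) is within total variation distance $\delta$ of $\mathcal P^\circ$.*

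### 4.4 The complete reduction

**Algorithm 1 (Semidefinite feasibility by synchronization).**

1. Form the pose graph of Section 3.
2. Draw measurements from $\mathcal P^\circ$.
3. Compute a $\Gamma$-approximate estimate for Problem 1.
4. Return the matrix $X$ of (7).

*Proof of Theorem 1.* Parts 1 and 3 are Propositions 2 and 3.

For part 2, Proposition 3 and (6) give $p^*\le4W^3$. A $\Gamma$-approximate estimate therefore has cost at most $5W^4$. Proposition 1 bounds its constraint errors by $O_W(1/H)\le\eta$.

For part 4, take the nominal measurements except on the anchors of diagonal entries. On those anchors, use the rotation of the $(e_1,e_2)$-plane through the angle $2\arctan(\varepsilon H)$, which is a rational matrix. Each contributes at most $8$ to (4), and $G=4(1+\varepsilon^2H^2)^{-1}I$ satisfies (5). ∎

## 5 Lower bounds

### 5.1 Sequential time

**Corollary 1.** *Fix $d\ge2$, $\gamma\ge1$ and $q\ge0$. Consider the models (1) on graphs of maximum degree three whose precisions are at least $n^q$ and whose samples are strictly exact with probability at least $1-n^{-q}$. Suppose that on every such model an algorithm returns an $n^q$-approximate estimate with probability at least $2/3$. Suppose it uses $n^\gamma\operatorname{polylog}(nP)$ operations, where $P$ is the largest precision. Then Problem 3 can be solved with probability at least $1/2$ in $L^\gamma\operatorname{polylog}(L/\eta)$ operations.*

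*Proof.* Run Algorithm 1 with $\Gamma=n^q$, $\sigma=n^{-q}/2$ and $\delta=n^{-q}/12$. If the input is feasible, the model in part 3 of Theorem 1 is strictly exact with probability at least $1-2\delta$, so the hypothesis applies to it. Under $\mathcal P^\circ$, the measurements are then admissible and the estimate is $\Gamma$-approximate with probability at least $2/3-2\delta\ge1/2$. ∎

The output can be checked in $O(L)$ operations, so repetition raises the success probability.

The value $\gamma=1$ would solve polynomially bounded linear programs to high accuracy in time nearly linear in their number of nonzeros. For comparison, the general solver of [16] takes about matrix multiplication time. For dense SDPs with one $N\times N$ block and $\Theta(N)$ constraints, we have $L=O(N^3)$ when $\omega_0\le3$. Any $\gamma<13/12$ would thus improve on the recent bound $N^{13/4+o(1)}$ of [17].

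### 5.2 Parallel depth

Linear systems can be solved in polylogarithmic depth [18]. The same therefore holds for any method that performs polylogarithmically many linear solves and pose-by-pose updates, such as chordal initialization followed by that many Gauss–Newton steps. The next result applies to all such methods. It is stated in the bit model, with logspace-uniform circuits.

**Corollary 2.** *Fix $d\ge2$ and an integer $q\ge0$. Consider the task of finding an $n^q$-approximate estimate on strictly exact rational instances with maximum degree three and precisions at least $n^q$.*

1. *If the task can be solved in $\mathsf{NC}$, then $\mathsf P=\mathsf{NC}$.*
2. *For a suitable constant $C$, restrict the task to data whose numerators and denominators are at most $n^C$. If the restricted task can be solved deterministically in polylogarithmic space, and in particular if it can be solved in $\mathsf{NC}$, then $\mathsf{PSPACE}=\mathsf{EXP}$.*

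*Proof.* A system of linear equations and inequalities with bounded coefficients and variables in $[0,1]$ becomes an instance of Problem 3 after we add slacks and rescale. The accuracy changes by a factor polynomial in the size. All blocks are $1\times1$, so the circuits are just balanced sums. The deterministic construction and the rounding (7) can then be computed in logarithmic space.

By checking the rounded output, a solver for the task distinguishes feasible systems from those with no nonnegative solution of error at most $\eta$. It remains to recall two known sources of such systems.

*Part 1.* Circuit evaluation is $\mathsf P$-complete and has a standard linear encoding [19]. Fix the input variables. Write $u_g=1-u_{g'}$ for a NOT gate, and

$$
u_{g'}+u_{g''}-1\le u_g\le\min(u_{g'},u_{g''})
$$

for an AND gate. Require the output to be $1$. In a nonnegative solution of error $\eta$, a gate at depth $j$ is within $(2^{j+1}-1)\eta$ of its Boolean value, by induction. An $\eta$ with polynomially many bits therefore decides the circuit.

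*Part 2.* Feige and Kilian [20] proved that every language in $\mathsf{EXP}$ has a two-player game of perfect recall with a probabilistic polynomial-time referee. The first player can force acceptance with probability at least $2/3$ on members. The second can force rejection with probability at least $2/3$ on nonmembers.

In the sequence form of the game [21], strategies are vectors $u,v$ with entries in $[0,1]$ satisfying $E_1u=f_1$ and $E_2v=f_2$. The acceptance probability is $u^{\mathsf T}Av$. These matrices have exponential dimensions, and their entries lie in $[-1,1]$, have polynomially many bits, and are computable in polynomial space. Consider the system

$$
E_1u=f_1,\qquad E_2^{\mathsf T}\pi\le A^{\mathsf T}u,\qquad f_2^{\mathsf T}\pi\ge2/3,
$$

with the entries of $u$ and $\pi$ in $[0,1]$. On members it is feasible. Indeed, we can take for $\pi$ the best-response values at the second player's information sets, which are contributions to a probability.

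On nonmembers there are, symmetrically, vectors $v,\pi'$ with entries in $[0,1]$ such that $E_2v=f_2$, $E_1^{\mathsf T}\pi'\ge Av$ and $f_1^{\mathsf T}\pi'\le1/3$. A nonnegative solution of error $\eta$ would then satisfy

$$
\tfrac23-\eta\le v^{\mathsf T}E_2^{\mathsf T}\pi\le u^{\mathsf T}Av+\eta\|v\|_1\le\tfrac13+\eta(\|v\|_1+\|\pi'\|_1).
$$

This is impossible for a suitable exponentially small $\eta$.

Pad the normalized system with equations $0=0$ until $m$ exceeds the inverse accuracy and all denominators. The pose graph then has exponential size, and its data have numerators and denominators $n^{O(1)}$. Running the solver, and recomputing its input bits on demand, decides the language in polynomial space. ∎

## 6 Conclusion

We have shown that low rank, a sparse graph, strict complementarity and small random noise do not together make weighted $\mathrm{SE}(d)$ synchronization easier than semidefinite programming. An algorithm that succeeds wherever the SE-Sync relaxation is exact is a general SDP solver, even if it returns only an uncertified polynomial-factor approximation.

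This is consistent with the timings in [1]. It shows that a theorem explaining them must either assume more than exactness or give a comparably fast algorithm for general SDPs. Natural further assumptions include comparable precisions, planarity, and noise far below the threshold at which exactness is lost. Our lower bounds do not address these cases.

## Appendix A. Proof of Proposition 1

We prove a version for arbitrary rank, which is also needed in Appendix B. Since $F$ is invariant under a common orthogonal transformation, we may assume $Y_o=\binom{I}{0}$. Put

$$
\Delta_i=(Y_i-Y_o)/\varepsilon,\qquad z_g=\Delta_{i(g)}e_1\in\mathbb R^r.
$$

For $1\le a\le r$, let $V^a\in\mathcal U$ have entries $(z_g)_a$, where $g$ ranges over the inputs of the first circuit. Let $X=\sum_aV^a(V^a)^{\mathsf T}$. For $r=d$ this agrees with (7).

**Lemma 2.** *Suppose that the measurements are admissible, $r\le dn$ and $F(Y,t)\le H^2W^2$. Then:*

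*(a) $\Delta_i=O_B(1)$ and $(\Delta_i)_{12}=-(\Delta_i)_{21}+O_B(\varepsilon)$. If $i$ has label $g$, then $\Delta_i=\Delta_{i(g)}+O_H(1/K)$. In particular, $\Delta_i=O_H(1/K)$ at ground poses.*

*(b) On the first circuit, $(z_g)_a=x_g(V^a)+O_H(1/K)$. Also $z_{\bar h}=-z_{g(h)}+O_B(1/K)$.*

*(c) $\langle A_k,X\rangle-b_k=O_W\big((1+\sqrt{F(Y,t)})/H\big)$ for all $k$. In particular, $V^a=O_W(1)$.*

*Proof.* Put $f=\sqrt{F^\circ(Y,t)}$. By (6), $f\le\sqrt F+W^{3/2}=O_H(1)$.

An edge of rotational strength $\rho$ has $\|\Delta_j-\Delta_i\|\le f/\rho$. Summing along paths from $o$, and along paths within each tree, gives the bounds on $\Delta_i$ and on $\Delta_i-\Delta_{i(g)}$. Orthonormality gives

$$
Y_o^{\mathsf T}\Delta_i+\Delta_i^{\mathsf T}Y_o=-\varepsilon\Delta_i^{\mathsf T}\Delta_i,
$$

which completes (a).

By (3) and Cauchy–Schwarz, a loop of strength $\rho$ satisfies

$$
\Big\|\sum_{\nu=1}^3(\Delta_{i_\nu}-\Delta_{i_0})v_\nu-Y_{i_0}v_*/\varepsilon\Big\|\le2f/\rho. \tag{8}
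$$

Hence the vectors $z_g$ obey the gates of the first circuit up to $O_H(1/K)$. Stability gives the first claim of (b).

For the square loop $h$, put $u_\nu=(\Delta_{i_\nu}-\Delta_{i_0})e_1$ for $\nu=1,2$, and $u_3=(\Delta_{i_3}-\Delta_{i_0})e_2$. Then (8) reads

$$
\|u_1+u_2+\varepsilon u_3\|\le2f\varepsilon/H.
$$

Thus $u_1+u_2=O_B(\varepsilon)$, which completes (b).

For $\nu=1,2$, both $Y_{i_0}e_1$ and $Y_{i_0}e_1+\varepsilon u_\nu$ are unit vectors. Therefore $\langle u_\nu,Y_{i_0}e_1\rangle=-\varepsilon\|u_\nu\|^2/2$. Projecting $u_1+u_2+\varepsilon u_3$ onto $Y_{i_0}e_1$ and dividing by $\varepsilon$ gives

$$
\big|\langle u_3,Y_{i_0}e_1\rangle-\tfrac12(\|u_1\|^2+\|u_2\|^2)\big|\le2f/H.
$$

On the second circuit, write $y_g=(\Delta_{i(g)})_{12}$. By (a), the last inequality implies

$$
y_h=\|z_{g(h)}\|^2+O_W(f/H)+O_B(1/K).
$$

The first coordinate of (8) shows that the $y_g$ obey the gates of the second circuit up to $O_H(1/K)$. It also shows that $|y_{\mathrm{out}(k)}-b_k|\le2f/H+O_H(1/K)$. Stability and (b) now give

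$$
b_k=\sum_a\sum_hT_{kh}\,x_{g(h)}(V^a)^2+O_W(f/H)+O_B(1/K).
$$

By (2), the double sum equals $\langle A_k,X\rangle$. This proves the estimate in (c). Taking $k=1$ gives $\sum_a\|V^a\|^2=\operatorname{tr}X=O_W(1)$. ∎

## Appendix B. Proof of Proposition 2

### B.1 The optimality conditions

Let $\xi=(w,s)$, with $w=(w_i)\in(\mathbb R^d)^n$ and $s\in\mathbb R^n$. Define $\Phi\xi$ to have, on each edge, the rotational and translational components

$$
\varepsilon\sqrt{\kappa_{ij}}\,(w_j-\tilde R_{ij}^{\mathsf T}w_i),\qquad
\varepsilon\sqrt{\tau_{ij}}\,(s_j-s_i-\langle w_i,\tilde t_{ij}\rangle).
$$

The prefactors are the strengths of the edge, and $\min_s\|\Phi\xi\|^2=\varepsilon^2w^{\mathsf T}Qw$. Let $\Phi^\circ$ be the same operator for the nominal measurements. By (4),

$$
(\Phi-\Phi^\circ)\xi=O_W(\varepsilon\|w\|). \tag{9}
$$

Problem 2 has a compact feasible set containing $I$, so strong duality holds and the dual optimum is attained. There is thus a symmetric block-diagonal matrix $\Lambda=\operatorname{Diag}(\Lambda_i)$ such that $S=Q-\varepsilon^{-2}\Lambda\succeq0$ and $SZ=0$ for every optimal $Z$. The bilinear form

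$$
\mathcal S(\xi,\xi')=\langle\Phi\xi,\Phi\xi'\rangle-\sum_iw_i^{\mathsf T}\Lambda_iw_i'
$$

is positive semidefinite, because $\min_s\mathcal S(\xi,\xi)=\varepsilon^2w^{\mathsf T}Sw$.

Fix an optimal $Z=Y^{\mathsf T}Y$, where $Y$ has $r=\operatorname{rank}Z$ rows and $Y_o=\binom I0$. Choose optimal translations $t$. Then $F(Y,t)\le p^*\le H^2W^2$, so Lemma 2 applies. We write $V$ for its matrix $V^a$ with $a=2$.

Let $\xi^a=(w^a,s^a)$ be the $a$-th row of $(Y,t)$, and put $\phi^a=\Phi\xi^a/\varepsilon$. We have $\sum_a\|\phi^a\|^2=F(Y,t)$, so $\phi^a=O_H(1)$. We also have $\sum_a\mathcal S(\xi^a,\xi^a)=\varepsilon^2\operatorname{tr}(SZ)=0$, so every $\xi^a$ lies in the kernel of $\mathcal S$. That is,

$$
\sum_i(w_i^a)^{\mathsf T}\Lambda_iw_i=\varepsilon\langle\phi^a,\Phi\xi\rangle\qquad\text{for all }\xi=(w,s). \tag{10}
$$

For $a\le d$, the row $(w_i^a)^{\mathsf T}$ equals $e_a^{\mathsf T}$ plus $\varepsilon$ times the $a$-th row of $\Delta_i$.

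Define $\lambda_h$ as $H$ times the translational component of $\phi^1$ on the closing edge of the square loop $h$. Define $\mu_k$ as $-H$ times that component on the closing edge of the output loop $k$. Both are $O_H(1)$. Put $M=\sum_k\mu_kA_k$.

### B.2 The blocks of the multiplier

We claim that

$$
\Lambda_i=\ell_i\,e_1e_1^{\mathsf T}+O_K(\varepsilon), \tag{11}
$$

where $(\ell_{i_0},\ell_{i_1},\ell_{i_2},\ell_{i_3})=(2,-1,-1,0)\lambda_h$ on the square loop $h$, and $\ell_i=0$ at all other poses.

Test (10) with $s=0$, with $w_i=e_l$ at a single pose $i$, and with $w=0$ elsewhere. Only the square loops have strengths above $K$, and on them $|\langle e_l,v_\nu\rangle|\le\varepsilon$ for $l\ge2$. Thus $\varepsilon\Phi\xi=O_K(\varepsilon)$, with one exception. If $l=1$ and $i=i_\nu$ lies on a square loop, there is an additional translational component $-H\langle e_1,v_\nu\rangle$ on the loop edge leaving $i$.

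As $a$ runs from $1$ to $d$, the left side of (10) lists the entries of $(Y_o^{\mathsf T}Y_i)\Lambda_ie_l$. Since $Y_o^{\mathsf T}Y_i=I+O_B(\varepsilon)$, we obtain $\Lambda_ie_1=O_H(1)$ and $\Lambda_ie_l=O_K(\varepsilon)$ for $l\ge2$. By symmetry, every entry of $\Lambda_i$ other than $(\Lambda_i)_{11}$ is $O_K(\varepsilon)$.

The case $a=l=1$ determines $(\Lambda_i)_{11}$ up to $O_K(\varepsilon)$. It is zero off the square loops. On a square loop it is $-H\langle e_1,v_\nu\rangle$ times the translational component of $\phi^1$ on the edge leaving $i_\nu$.

Finally, test (10) with $a=1$, $w=0$, and $s$ the indicator of one pose of a square loop. This shows that the translational components of $H\phi^1$ on the two adjacent loop edges agree up to $O_K(\varepsilon)$. All four therefore equal $\lambda_h+O_K(\varepsilon)$. Since $\langle e_1,v_\nu\rangle=-2,1,1,0$ for $\nu=0,1,2,3$, we obtain (11).

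### B.3 Balance of forces

Let $\theta$ assign a number $\theta_g=O_W(1)$ to every signal, with $\theta_0=0$. Write $\theta_i$ for its value on the label of the pose $i$.

For $l\in\{1,2\}$, define a test vector $\xi[\theta,l]$ as follows. Put $w_i=\theta_ie_l$. On each loop, put $s_{i_1}=0$ and $s_{i_{\nu+1}}=s_{i_\nu}+\langle w_{i_\nu},v_\nu\rangle$ for $\nu=1,2,3$. Put $s_i=0$ elsewhere.

The rotational components of $\Phi^\circ\xi[\theta,l]$ vanish on the trees. Its translational components vanish on all loop edges other than closing edges. Hence, by (9), $\Phi\xi[\theta,l]$ consists of an error $O_W(1/B)$ and the components

$$
\frac{\theta_g}{H}e_l\ \text{ on the anchor of }g,\qquad
-\rho\sum_{\nu=1}^3\theta_{g_\nu}\langle e_l,v_\nu\rangle\ \text{ on each closing edge}. \tag{12}
$$

The anchor components are rotational. The closing components are translational, and $\rho$ is the strength of the loop.

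Apply (10) with $a=2$ to $\xi[\theta,1]$, and with $a=1$ to $\xi[\theta,2]$. Subtract the second equation from the first. The terms $e_2^{\mathsf T}\Lambda_ie_1$ and $e_1^{\mathsf T}\Lambda_ie_2$ cancel exactly. After division by $\varepsilon$, the left side is

$$
\sum_i\theta_i\big[(\Delta_i\Lambda_i)_{21}-(\Delta_i\Lambda_i)_{12}\big]=\sum_i\theta_i\ell_i(\Delta_i)_{21}+O_K(\varepsilon).
$$

Lemma 2(a) and (b) now give

$$
-\sum_h\lambda_h(\theta_{g(h)}-\theta_{\bar h})\,x_{g(h)}(V)
=\langle\phi^2,\Phi\xi[\theta,1]\rangle-\langle\phi^1,\Phi\xi[\theta,2]\rangle+O_B(1/K). \tag{13}
$$

We use this identity twice.

**The second circuit.** Fix an input $h$. Let $\theta$ be the values of the second circuit when that input is $1$ and the others are $0$. Set $\theta=0$ on all remaining signals.

The left side of (13) vanishes. For $l=1$, all components in (12) vanish. For $l=2$, the only ones left are $-H$ on the square loop $h$ and $-HT_{kh}$ on the output loop $k$. Therefore

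$$
\lambda_h=\sum_kT_{kh}\mu_k+O_H(1/B).
$$

Together with (2), this gives

$$
\sum_h\lambda_h\,x_{g(h)}(U)\,x_{g(h)}(U')=\operatorname{tr}(U^{\mathsf T}MU')+O_H(\|U\|\,\|U'\|/B). \tag{14}
$$

**The first circuit.** Fix $U\in\mathcal U$ with $\|U\|=1$. Set $\theta_g=x_g(U)$ on the first circuit, $\theta_{\bar h}=-x_{g(h)}(U)$ on the mirrors, and $\theta=0$ elsewhere.

All closing components in (12) now vanish, for both values of $l$. On the anchor $(i,j)$ of $g$, the rotational component of $\phi^a$ is the $a$-th row of

$$
\frac{Y_j-Y_i\tilde R_{ij}}{\varepsilon H}
=\frac{Y_o(I-\tilde R_{ij})}{\varepsilon H}+\frac{\Delta_j-\Delta_i\tilde R_{ij}}{H}.
$$

By Lemma 2(a), the $(2,1)$ entry of this matrix minus its $(1,2)$ entry is $-G_g+2V_g/H+O_B(1/K)$. So (13) and (14) yield

$$
-2\operatorname{tr}(U^{\mathsf T}MV)=\frac1H\Big\langle U,\ \frac{2V}{H}-G\Big\rangle+O_H(1/B).
$$

This holds for every unit $U\in\mathcal U$. The matrices $MV$, $V$ and $G$ belong to $\mathcal U$, and $V=O_W(1)$. Hence

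$$
2HMV=G+O_W(1/H). \tag{15}
$$

### B.4 Positivity of $M$

Keep the last choice of $\theta$. By (11), (12) and (14),

$$
0\le\mathcal S(\xi[\theta,1],\xi[\theta,1])=H^{-2}+2\operatorname{tr}(U^{\mathsf T}MU)+O_H(1/B).
$$

Take $U$ to have a single nonzero column, equal to a unit eigenvector of a block of $M$. It follows that every eigenvalue of $M$ is at least $-H^{-2}$.

On the other hand, $M$ and $V$ are square matrices, so (5) and (15) give

$$
2H\,\sigma_{\min}(M)\,\|V\|\ge\sigma_{\min}(2HMV)\ge\tfrac12W^{-4}.
$$

Since $V=O_W(1)$, every eigenvalue of $M$ has absolute value at least $2H^{-2}$. Combining the two bounds gives $M\succeq2H^{-2}I$. By (14),

$$
\sum_h\lambda_h\,x_{g(h)}(U)^2\ge0\qquad\text{for all }U\in\mathcal U. \tag{16}
$$

### B.5 The spectral gap

Let $\xi=(w,s)$ satisfy $w_o=0$ and $\|w\|=1$. We show that $\mathcal S(\xi,\xi)\ge1/(2n^2B^2)$. We may assume $\mathcal S(\xi,\xi)\le1$. Since $\Lambda=O_H(1)$, equation (9) then gives $\Phi^\circ\xi=O_H(1)$.

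The tree edges show that $w_i$ is constant on each label, and zero on the ground label, up to $O_H(1/K)$. Let $U\in\mathcal U$ have entries $(w_{i(g)})_1$. Summing translational components around a loop of strength $\rho$ gives

$$
\sum_{\nu=0}^3\langle w_{i_\nu},v_\nu\rangle=O_H(1/\rho).
$$

Apply this to the gates of the first circuit, use stability, and then apply it to the square loops. On the square loop $h$ we obtain

$$
\big((w_{i_0})_1,(w_{i_1})_1,(w_{i_2})_1\big)=(0,1,-1)\,x_{g(h)}(U)+O_H(1/K).
$$

By (11) and (16),

$$
-\sum_iw_i^{\mathsf T}\Lambda_iw_i=2\sum_h\lambda_h\,x_{g(h)}(U)^2+O_H(1/K)\ge-\frac1{4n^2B^2}.
$$

The graph is connected and $w_o=0$, so $1=\|w\|^2\le n^2\sum_{(i,j)}\|w_j-w_i\|^2$. Every rotational strength is at least $1/B$, so $\|\Phi^\circ\xi\|\ge1/(nB)$. By (9), $\|\Phi\xi\|^2\ge3/(4n^2B^2)$. This proves the claimed bound.

Thus, on the subspace $\{w_o=0\}$, which has codimension $d$,

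$$
w^{\mathsf T}Sw\ge\frac{\|w\|^2}{2n^2B^2\varepsilon^2}\ge\|w\|^2.
$$

The $(d+1)$-st smallest eigenvalue of $S$ is therefore at least $1$. Since $SZ=0$ and $\operatorname{rank}Z\ge d$, we have $r=d$, and the rows of $Y$ span $\ker S$. Each $Y_i=I+O_B(\varepsilon)$ is orthogonal with positive determinant, so $Y\in\mathrm{SO}(d)^n$.

Any other optimal solution has its range in $\ker S$, and so equals $Y^{\mathsf T}EY$ for some $d\times d$ matrix $E$. Its diagonal block at $o$ forces $E=I$. ∎

## Appendix C. Proof of Proposition 3

Put $J=e_2e_1^{\mathsf T}-e_1e_2^{\mathsf T}$.

**Condition (4).** The density of $\mathrm{Langevin}(I,\kappa)$ is proportional to $\exp(-\kappa\|R-I\|^2/2)$. A ball of radius $u$ about $I$ has Haar measure $\Theta(\min(u,1)^{d(d-1)/2})$. Summing over shells of width $\kappa^{-1/2}$ shows that $\mathbb E\,\kappa\|R-I\|^2=O(1)$ for $\kappa\ge1$. Each translational term in (4) has mean $d$. There are at most $W$ edges, so by Markov's inequality (4) fails with probability $O(W^{-2})$.

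**Condition (5).** Let $R$ be the measurement on an anchor, whose precision is $\kappa=(\varepsilon H)^{-2}$. Write

$$
(R_{11}+R_{22},\ R_{21}-R_{12})=\varrho\,(\cos\psi,\sin\psi).
$$

Left multiplication by $\exp(\vartheta J)$ adds $\vartheta$ to $\psi$. It fixes $\varrho$ and the remaining diagonal entries. In particular, $\varrho\le2$.

Conditional on the orbit of $R$ under these multiplications, $\psi$ has density proportional to $\exp(\kappa\varrho(\cos\psi-1))$. This function is at most $1$, and it is at least $1/\mathrm e$ when $|\psi|\le\kappa^{-1/2}$. The conditional density is therefore at most $2\sqrt\kappa$.

Condition (4) implies $\varrho\cos\psi\ge1$. On the interval where this holds, $G_g=\sqrt\kappa\,\varrho\sin\psi$ has derivative at least $\sqrt\kappa$ in $\psi$. So for every interval $\mathcal I$,

$$
\Pr[G_g\in\mathcal I\text{ and }\varrho\cos\psi\ge1]\le2|\mathcal I|. \tag{17}
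$$

Suppose an $N\times N$ block of $G$ has smallest singular value below $\zeta$. Then some row lies within $\sqrt N\zeta$ of the span of the other rows. Condition on those other rows, and choose a unit vector orthogonal to them. One of its coordinates has absolute value at least $N^{-1/2}$. Given all remaining entries, the corresponding entry of our row must lie in an interval of length $2N\zeta$.

The entries of $G$ are independent. By (17) and a union bound over rows and blocks, the probability that (4) holds and (5) fails is at most $4W^{-4}\sum_jN_j^2\le4W^{-3}$. The total probability of inadmissibility is $O(W^{-2})\le\delta$.

**The true poses.** Let $\underline X$ satisfy the constraints of Problem 3 exactly, and let $U=\underline X^{1/2}$. Then $\|U\|=1$. Put $x_g=x_g(U)$ on the first circuit and $x_{\bar h}=-x_{g(h)}$ on the mirrors. Let $y_g$ be the values of the second circuit on the inputs $y_h=x_{g(h)}^2$. All these numbers are $O_W(1)$, and $y_{\mathrm{out}(k)}=b_k$ by (2).

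Give a pose with label $g$ the rotation

$$
\underline R_i=\begin{cases}
\exp(\varepsilon x_gJ),&g\text{ in the first circuit, or a mirror},\\
\exp(-\varepsilon y_gJ),&g\text{ in the second circuit},\\
I,&g=0.
\end{cases}
$$

On each loop, set $\underline t_{i_1}=0$ and $\underline t_{i_{\nu+1}}=\underline t_{i_\nu}+\underline R_{i_\nu}v_\nu$ for $\nu=1,2,3$. Set $\underline t_i=0$ elsewhere. Then $\underline t_i=t_i^\circ+O_W(\varepsilon)$, so all positions are $O(1)$.

We now bound the nominal residuals, each weighted by the square root of its precision.

- Rotational residuals vanish on the trees. Translational residuals vanish on loop edges other than closing edges.
- On the closing edge of a gate or output loop, the first-order terms in (3) cancel. The residual is $O_W(\varepsilon^2)$, and its weighted size is $O_K(\varepsilon)$.
- On the closing edge of a square loop, the residual is
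$$
\big(2-2\cos(\varepsilon x_{g(h)})\big)e_1-\varepsilon^2y_he_1+O_W(\varepsilon^3)=O_W(\varepsilon^3).
$$
Its weight is $H/\varepsilon^2$, so its weighted size is $O_H(\varepsilon)$.
- Every other residual is $O_W(\varepsilon)$ and has strength at most $1/H$. Its weighted size is $O_W(1/H)$.

Hence $F^\circ(\underline R,\underline t)=O_W(H^{-2})\le1$.

**Total variation.** The law $\mathrm{Langevin}(I,\kappa)$ is invariant under conjugation by $\mathrm O(d)$, so its mean is $\chi I$ for some $|\chi|\le1$. Its Kullback–Leibler divergence from $\mathrm{Langevin}(R',\kappa)$ is therefore

$$
\kappa\chi(d-\operatorname{tr}R')\le\tfrac\kappa2\|R'-I\|^2.
$$

The divergence between two Gaussians of precision $\tau$ is $\tau/2$ times the squared distance between their means. Summing over the edges, the divergence of $\mathcal P^\circ$ from the law (1) is at most $F^\circ(\underline R,\underline t)/2$. Pinsker's inequality bounds the total variation distance by $O_W(1/H)\le\delta$. ∎
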